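\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\innp}[1]{\langle #1 \rangle}
\newcommand{\TRK}{T_{\mathrm{RK}}}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Instance-Tight Convergence Bounds for the Classical Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

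\begin{document}

\maketitle

\begin{abstract}
General convergence bounds for the cyclic Kaczmarz method that are stated through singular values and row correlations are tight only in the worst case. On a given system they can be wrong by a factor polynomial in the number of rows $m$. We give a bound that is tight on every consistent system, of any rank and in any fixed row order. The number of cycles needed to halve the error from every starting point lies between $1/(3\gamma)$ and $2/\gamma$, where $\gamma$ is the infimum of a Rayleigh quotient built from the row correlations and one phase. At phase zero the quotient gives the rate of the randomized method. A version of the same quantity determines the number of cycles for every relative accuracy $\eps\le 1/4$, within a factor that tends to $2$ as $\eps\to0$.

We use this characterization to prove a lower bound that holds for all orderings at once. Take any ridge or kernel ridge regression problem with $m$ unit-norm feature vectors, regularization parameter at most one, and effective dimension $d\le m/16$. Then, in the energy norm of the dual system, every fixed ordering is slower than random sampling by a factor $\Omega((m/d)^2)$. Thus the quadratic gap found by Sun and Ye on a special matrix is present, up to the factor $d^2$, on every such data set.
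\end{abstract}

\section{Introduction}

Kaczmarz's method \cite{kaczmarz} solves a consistent linear system
\begin{equation}\label{eq:P}\tag{P}
    Ax=b,\qquad A\in\C^{m\times n},
\end{equation}
by projecting onto one equation at a time. Rescaling an equation does not change the iterates, so we assume that the rows $a_1^*,\dots,a_m^*$ of $A$ have unit length. One cycle maps $x_k=x_{k,0}$ to $x_{k+1}=x_{k,m}$ through
\begin{equation}\label{eq:update}
    x_{k,j}=x_{k,j-1}-\big(\innp{a_j,x_{k,j-1}}-b_j\big)a_j,\qquad j=1,\dots,m.
\end{equation}
This iteration is the algebraic reconstruction technique of tomography \cite{gordon}. In the variable $u$ with $x=A^*u$, it is the Gauss--Seidel method, or cyclic coordinate descent, for $AA^*u=b$.

When the rows are sampled at random, one number describes the convergence on every system, from above and from below: the smallest positive singular value \cite{sv,steinerberger}. For the cyclic method the situation is less satisfactory. Yu and Diakonikolas \cite{yd} recently gave two kinds of bounds. The first kind is exact, but it involves powers of the iteration matrix, in which the geometry of the rows is hard to see. The second kind is stated through singular values and row correlations, but it is tight only on particular examples.

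We ask whether a geometric quantity can play the role of the smallest singular value for the cyclic method on \emph{every} instance. We show that it can. We then use it to identify a large class of common problems on which no ordering of the rows competes with random sampling.

\subsection{Preliminaries}\label{sec:prelims}

We write $\innp{u,v}=u^*v$, and we use $\norm{\cdot}$ for Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\ii$ for the imaginary unit. The function $\arccot$ decreases from $\pi$ to $0$ on $\R$.

Let $\cX$ be the complex span of $a_1,\dots,a_m$ and let $r=\dim\cX$. The Gram matrix $G=AA^*$ has the row correlations $\innp{a_j,a_l}$ as its entries. Its positive eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ are the squared singular values of $A$. Let $N$ be the strictly lower triangular part of $G$, and put
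\begin{equation}\label{eq:defs}
    L=I+N,\qquad K=\ii(N-N^*),\qquad M=(I-A^*L^{-1}A)\big|_{\cX}.
\end{equation}
The matrix $K$ is Hermitian, it records the order of the rows, and
\begin{equation}\label{eq:2L}
    2L=I+G-\ii K.
\end{equation}
Let $x^\star$ be the solution nearest to $x_0$. Then $x_0-x^\star\in\cX$ and $x_k-x^\star=M^k(x_0-x^\star)$; see \cite{yd} or Lemma~\ref{lem:main} below. The number of cycles that reduces the error by a factor $\eps$ from every starting point is therefore
\[
    T(\eps)=\min\{k:\norm{M^k}\le\eps\},\qquad\text{and we abbreviate}\quad T=T(1/2).
\]
If $A$ is real, then $\norm{M^k}$ is attained at a real vector, so all our statements apply to real systems with real starting points. For real $A$, it is shown in \cite{yd} that
\begin{equation}\label{eq:yd}
    \norm{M}^2\le\frac{\norm{N}^2}{\norm{N}^2+\lambda_r},\qquad\text{and hence}\qquad T\le 1+\ln4\cdot\Big(1+\frac{\norm{N}^2}{\lambda_r}\Big).
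\end{equation}

For the randomized method with uniform sampling, we count $m$ updates as one cycle. Let $\TRK$ be the number of cycles that halves the root mean square error from every starting point. The worst-case relative root mean square error after $k$ cycles is at most $(1-\lambda_r/m)^{mk/2}$ \cite{sv} and at least $(1-\lambda_r/m)^{mk}\ge1-k\lambda_r$ \cite{steinerberger}. Hence
\begin{equation}\label{eq:rk}
    \frac1{2\lambda_r}\le\TRK\le\Big\lceil\frac{\ln4}{\lambda_r}\Big\rceil .
\end{equation}

\subsection{Contributions}

A \emph{path} is a sequence $y_0,\dots,y_m\in\cX$ in which each step $y_j-y_{j-1}$ is a complex multiple of $a_j$. A \emph{polygon with multiplier $z\in\C$} is a path with $y_m=zy_0$. Define
\begin{equation}\label{eq:gamma}
    \gamma(z)=\min\Big\{\sum_{j=1}^m|\innp{a_j,y_j}|^2:\ (y_j)\text{ is a polygon with multiplier }z,\ \norm{y_0}=1\Big\},
    \qquad \gamma=\min_{|z|=1}\gamma(z).
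\end{equation}
The $j$th term is the squared distance from $y_j$ to the hyperplane $a_j^\perp$. So $\gamma$ is small when some path moves along the normals, stays near the hyperplanes, and returns to its starting point up to a phase. If only constant paths were allowed, the minimum would be $\lambda_r$. In particular, $\gamma\le\lambda_r$.

To express $\gamma$ through row correlations, we rotate the two triangles of $G$ by opposite phases. This gives the Hermitian matrices
\[
    G_\phi=\cos\phi\,I+\ee^{\ii\phi}N+\ee^{-\ii\phi}N^*=\cos\phi\,G+\sin\phi\,K .
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Consider any consistent system \eqref{eq:P} with unit rows, of any rank and in any fixed order.
\begin{enumerate}
\item[(i)] We have $0<\gamma\le1$ and
\begin{equation}\label{eq:rayleigh}
    \gamma=\inf_{0\le\phi<\pi}\ \min_{s\in\C^m,\ Gs\ne0}\ \frac{\norm{G_\phi s}^2+\sin^2\phi\,\norm{s}^2}{\innp{s,Gs}} .
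\end{equation}
\item[(ii)] We have $\rho(M)\le\frac{1-\gamma}{1+\gamma}$. For all $k\ge1$ and $0<\delta<1$,
\begin{equation}\label{eq:powers}
    \frac{1-k\gamma}{1+k\gamma}\ \le\ \sup_{x_0\ne x^\star}\frac{\norm{x_k-x^\star}}{\norm{x_0-x^\star}}\ \le\ \frac{1+\delta}{1-\delta}\,\ee^{-2\delta\gamma(k+1)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:half}
    \frac1{3\gamma}\le T\le\frac2\gamma .
\end{equation}
\item[(iii)] For $0<\eps\le1/4$, let $\rho_\eps=\max\{|z|:\gamma(z)\le\eps^2(1-|z|^2)\}$. Then $0<\rho_\eps<1$ and
\begin{equation}\label{eq:all-eps}
    \frac{\ln(1/(2\eps))}{\ln(1/\rho_\eps)}\le T(\eps)\le\frac{\ln(\sqrt2/\eps^2)}{\ln(1/\rho_\eps)} .
\end{equation}
\end{enumerate}
\end{theorem}

The two sides of \eqref{eq:all-eps} differ by a factor of at most $4.5$, and this factor tends to $2$ as $\eps\to0$, uniformly in $A$. Formula \eqref{eq:rayleigh} contains no matrix inverse, power, or product of projections. Its value at $\phi=0$ is $\lambda_r$, which governs the randomized method, and the order of the rows enters only through the other phases.

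Since $\gamma$ is an infimum, a single pair $(\phi,s)$ certifies slow convergence. Our second result shows that the singular values alone can force such a pair to exist.

\begin{theorem}[A lower bound for every ordering]\label{thm:every}
Suppose that the rows of $A$ have unit length and are linearly independent. Fix $0<\mu\le\lambda_m$ with $\mu<1$, and let
\[
    d=\sum_{j=1}^m\Big(1-\frac{\mu}{\lambda_j}\Big),\qquad Q=\frac{(1-\mu)\,m}{d}.
\]
The following statements hold for every ordering of the rows.
\begin{enumerate}
\item[(i)] If $Q\ge8$, then $T\ge\dfrac1{3\mu}\Big(\dfrac Q{32}\Big)^2$.
\item[(ii)] If $G-\mu I$ has rank at most $n_0\le m/2$, then $T\ge\dfrac{(1-\mu)^2}{3\mu}\cot^2\dfrac{\pi n_0}{m}$.
\item[(iii)] If $Q\ge192$, then $\rho(M)^2\ge1-\mu\,(192/Q)^2$.
\end{enumerate}
\end{theorem}

By \eqref{eq:rk}, the randomized method needs only $O(1/\mu)$ cycles on these systems. Part (iii) shows that the slowdown also affects the asymptotic rate. The number $Q$ is the harmonic mean of the eigenvalues $\lambda_j$ with weights $\lambda_j-\mu$. Part (i) is thus a counterpart, valid instance by instance, of the upper bound $T=O(\lambda_1^2\log^2(2r)/\lambda_r)$ from \cite{oz15,yd}, with $\lambda_1$ replaced by a mean.

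For regularized least squares, $d$ is the usual effective dimension, which is often much smaller than $m$. Corollary~\ref{cor:ridge} treats unit-norm data, a regularization parameter at most one, and $d\le m/16$. It shows that every fixed ordering then loses a factor $\Omega((m/d)^2)$ to random sampling, in the energy norm of the dual system. We also extend \eqref{eq:half} to block projections and to a constant relaxation parameter, and we identify the noise amplification on inconsistent systems as $1/\gamma(1)$.

\subsection{Related Work}

Most general bounds estimate the norm of one cycle and then use $\norm{M^k}\le\norm{M}^k$. This includes the bounds of Oswald \cite{oswald}, Oswald and Zhou \cite{oz15,oz17}, and Sun and Ye \cite{sunye}. It also includes \eqref{eq:yd}, which is the closest predecessor of Theorem~\ref{thm:main}. The identity of Xu and Zikatanov \cite{xz} gives $\norm{M}$ exactly. However, even the exact value of $\norm{M}$ can overestimate $T$ by a factor of order $m$; see Section~\ref{sec:tight}. Hansen and Hochstenbach \cite{hh} use the eigenvalues of the cycle operator to study its fast initial progress.

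Two-sided results are known under structural assumptions, such as two subspaces \cite{kw} or a consistently ordered matrix \cite{young}. For general subspaces, the Friedrichs number of Badea, Grivaux and M\"uller \cite{bgm} decides whether convergence is uniformly geometric, and Feshchenko \cite{feshchenko} studies the best one-cycle bound that it implies. Like $\lambda_r$, this number ignores the ordering. We know of no earlier geometric quantity that determines $T$ within absolute constants for all systems.

Sun and Ye \cite{sunye} proved that cyclic coordinate descent can lose a factor of order $m^2$ to its randomized version. Their matrix has equal off-diagonal entries, so reordering does not change it; see also \cite{lw}. It is the case $n_0=1$ of Theorem~\ref{thm:every}(ii), which assumes nothing about the eigenvectors. Slow convergence of dual coordinate ascent in a fixed order was observed in the experiments of \cite{sdca}. In the other direction, Oswald and Zhou \cite[Theorem 4(b)]{oz17} showed that some ordering always satisfies $\norm{M}^2\le1-\lambda_r/(1+C_1\lambda_1)^2$, with $C_1$ an absolute constant. Together with Theorem~\ref{thm:every}(i) for $\mu=\lambda_m$, this determines $T$ for the best ordering, up to constants, whenever $Q\ge8$ is comparable to $\lambda_1$.

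Our proofs borrow several ideas. The energy identity in Lemma~\ref{lem:main} is known in adaptive filtering \cite{sr}, and a related isometry appears in the Hilbert space theory of the Kaczmarz method \cite{hs}. The function $\Theta$ below is a form of the characteristic function of a contraction \cite{sznf}. Lemma~\ref{lem:julia} is a matrix version of Julia's lemma; for scalar inner functions, compare \cite{dyakonov}. Lemma~\ref{lem:hankel} uses the easy half of Nehari's theorem \cite{nehari}. The passage from a frequency-domain estimate to decay is in the spirit of the quantitative Gearhart--Pr\"uss theorem of Wei \cite{wei}, and $\rho_\eps$ is a weighted pseudospectral radius \cite{te}. Lemma~\ref{lem:phase} is a finite-dimensional relative of determinant arguments for Volterra operators \cite{gk}. The Schur form argument for Theorem~\ref{thm:every}(iii) goes back to Kahan \cite{kahan}.

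\section{Main results}

We first show that one cycle is a block of a unitary matrix (Lemma~\ref{lem:main}), and we deduce Theorem~\ref{thm:main} from this. Section~\ref{sec:interp} estimates $\gamma$ for independent rows and proves Theorem~\ref{thm:every}. Section~\ref{sec:tight} discusses tightness, and Section~\ref{sec:rk} compares the cyclic and randomized methods.

For a path, we write $y_j=y_{j-1}-s_ja_j$, and we record the residual of equation $j$ after and before step $j$:
\[
    e_j=\innp{a_j,y_j},\qquad f_j=\innp{a_j,y_{j-1}}=e_j+s_j .
\]
The errors within one Kaczmarz cycle form a path with $e=0$. The sum in \eqref{eq:gamma} is $\norm{e}^2$.

\begin{lemma}[Main Lemma]\label{lem:main}
Each pair $(y_0,e)\in\cX\oplus\C^m$ belongs to exactly one path. For this path,
\begin{equation}\label{eq:system}
    y_m=My_0+Be,\qquad f=Cy_0+De,
\end{equation}
where $B=A^*L^{-1}$, $C=L^{-1}A|_{\cX}$, and $D=I-L^{-1}$. The map $(y_0,e)\mapsto(y_m,f)$ is unitary. In particular,
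\begin{equation}\label{eq:defects}
    M^*M+C^*C=I=MM^*+BB^*\quad\text{on }\cX,\qquad\text{and}\qquad\norm{M}<1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $y_j=y_0-\sum_{l\le j}s_la_l$, we have
\begin{equation}\label{eq:e}
    e=Ay_0-Ls,\qquad y_m=y_0-A^*s .
\end{equation}
Thus $s=L^{-1}(Ay_0-e)$, which gives existence, uniqueness, and \eqref{eq:system}. The vectors $y_j$ and $y_{j-1}$ have the same component orthogonal to $a_j$, so $\norm{y_j}^2-|e_j|^2=\norm{y_{j-1}}^2-|f_j|^2$. Summing over $j$ gives
\[
    \norm{y_m}^2+\norm{f}^2=\norm{y_0}^2+\norm{e}^2 .
\]
A linear isometry of a finite-dimensional space is unitary, and the two identities in \eqref{eq:defects} follow. Finally, $\norm{M}<1$ because $C$ is injective on $\cX$.
\end{proof}

By \eqref{eq:system}, polygons with multiplier $z$ correspond to solutions of $(zI-M)y_0=Be$. Since $B$ maps onto $\cX$, we get $\gamma(z)=\min_{\norm{y}=1}\norm{B^\dagger(zI-M)y}^2$, where $B^\dagger$ is the pseudoinverse. So $\gamma(z)$ is continuous and vanishes exactly at the eigenvalues of $M$. In particular, $\gamma>0$. Every polygon satisfies
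\begin{equation}\label{eq:balance}
    \norm{f}^2-\norm{e}^2=(1-|z|^2)\norm{y_0}^2 .
\end{equation}
If $z$ is not an eigenvalue of $M$, then each $e\in\C^m$ belongs to exactly one polygon with multiplier $z$. For this polygon,
\[
    f=\Theta(z)e,\qquad\text{where}\qquad\Theta(z)=D+C(zI-M)^{-1}B .
\]
By \eqref{eq:balance}, the matrix $\Theta(z)$ is unitary when $|z|=1$.

\begin{claim}\label{claim:rayleigh}
Formula \eqref{eq:rayleigh} holds.
\end{claim}

\begin{proof}
Let $z=\ee^{2\ii\phi}$ with $0<\phi<\pi$. By \eqref{eq:e}, the polygons with multiplier $z$ and $y_0\ne0$ are parametrized by the vectors $s$ with $A^*s\ne0$, through $(1-z)y_0=A^*s$. Using \eqref{eq:e} and \eqref{eq:2L},
\begin{equation}\label{eq:pencil}
    (1-z)e=\big(G-(1-z)L\big)s=\Big(\frac{1+z}2\,G-\frac{1-z}2\,(I-\ii K)\Big)s=\ee^{\ii\phi}\big(G_\phi+\ii\sin\phi\,I\big)s .
\end{equation}
As $G_\phi$ is Hermitian, the last vector has squared norm $\norm{G_\phi s}^2+\sin^2\phi\norm{s}^2$. Hence the quotient in \eqref{eq:rayleigh} equals $\norm{e}^2/\norm{y_0}^2$, and its minimum over $s$ is $\gamma(z)$. By continuity, the infimum over $0<\phi<\pi$ is $\gamma$. The phase $\phi=0$ contributes $\lambda_r\ge\gamma$, so it does not change the infimum.
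\end{proof}

The next lemma transfers information from the unit circle to the inside of the disk.

\begin{lemma}\label{lem:julia}
Every polygon with $y_0\ne0$ and a multiplier $z$ of modulus $q<1$ satisfies
\[
    \frac{\norm{f}-\norm{e}}{\norm{f}+\norm{e}}\le\frac1\gamma\cdot\frac{1-q}{1+q}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:balance}, $\norm{f}>\norm{e}$. Write $z=q\zeta$ with $|\zeta|=1$. Since $\Theta(\zeta)$ is unitary, there is a polygon with multiplier $\zeta$ whose data $(y_0',e',f')$ satisfy $f'=f/\norm{f}$ and $\norm{e'}=1$. The definition of $\gamma$ gives $\norm{y_0'}^2\le1/\gamma$. The unitary map of Lemma~\ref{lem:main} preserves inner products, so
\[
    \innp{y_0',y_0}+\innp{e',e}=q\innp{y_0',y_0}+\innp{f',f}.
\]
It follows that $\norm{f}-\norm{e}\le(1-q)\norm{y_0}/\sqrt\gamma$. Squaring and using \eqref{eq:balance},
\[
    (\norm{f}-\norm{e})^2\le\frac1\gamma\cdot\frac{1-q}{1+q}\,\big(\norm{f}^2-\norm{e}^2\big).
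\]
Dividing by $\norm{f}^2-\norm{e}^2$ completes the proof.
\end{proof}

Bounds on $\Theta$ control all powers of $M$. Because of unitarity, no factor depending on the dimension or the conditioning appears.

\begin{lemma}\label{lem:hankel}
If $\rho(M)<q<1$, then $\norm{M^k}\le q^{k+1}\max_{|z|=q}\norm{\Theta(z)}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Fix unit vectors $x,x'\in\cX$. For $j,l\ge0$, put $u_j=B^*(M^*)^jx$ and $v_l=CM^lx'$. These sequences decay geometrically. Telescoping \eqref{eq:defects} gives
\[
    \sum_j M^jBu_j=x,\qquad\sum_l (M^*)^lC^*v_l=x',\qquad\sum_j\norm{u_j}^2=\sum_l\norm{v_l}^2=1 .
\]
On the circle $z=q\ee^{\ii t}$, the series $\Theta(z)=D+\sum_{p\ge0}z^{-p-1}CM^pB$ converges uniformly. Thus $CM^pB=\frac1{2\pi}\int_0^{2\pi}z^{p+1}\Theta(z)\,dt$, and
\[
    \innp{x',M^kx}=\sum_{j,l}\innp{v_l,CM^{j+k+l}Bu_j}
    =\frac1{2\pi}\int_0^{2\pi}z^{k+1}\Big\langle\sum_l\bar z^{\,l}v_l,\ \Theta(z)\sum_jz^ju_j\Big\rangle\,dt .
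\]
By Parseval's identity and $q<1$, each of the two sums in the integrand has mean square norm at most one. The Cauchy--Schwarz inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An eigenvector of $M$ gives a polygon with $e=0$. Lemma~\ref{lem:julia} then yields $\gamma\le\frac{1-\rho(M)}{1+\rho(M)}$. This proves $\gamma\le1$ and $\rho(M)\le\frac{1-\gamma}{1+\gamma}$. With Claim~\ref{claim:rayleigh}, part (i) is proved.

\emph{Upper bounds in (ii).} Let $q=\frac{1-\delta\gamma}{1+\delta\gamma}$, so that $\rho(M)<q\le\ee^{-2\delta\gamma}$. For $|z|=q$, Lemma~\ref{lem:julia} gives $\norm{f}\le\frac{1+\delta}{1-\delta}\norm{e}$ when $y_0\ne0$. When $y_0=0$, the same inequality follows from \eqref{eq:balance}. Thus $\norm{\Theta(z)}\le\frac{1+\delta}{1-\delta}$, and Lemma~\ref{lem:hankel} gives the upper bound in \eqref{eq:powers}. For $\delta=1/2$ it reads $\norm{M^k}\le3\ee^{-\gamma(k+1)}$, so $T\le\lceil(\ln6)/\gamma\rceil-1<2/\gamma$.

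\emph{Lower bounds in (ii).} Take a polygon that attains $\gamma(z)$. Iterating $zy_0=My_0+Be$ gives
\[
    z^ky_0=M^ky_0+\sum_{j=0}^{k-1}z^{k-1-j}M^jBe .
\]
Let $p=\norm{(M^*)^ky_0}$, so that $p\le\norm{M^k}<1$. By \eqref{eq:defects}, $\sum_{j<k}\norm{B^*(M^*)^jy_0}^2=1-p^2$. Taking the inner product with $y_0$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:lower}
    |z|^k\le p+\Big((1-p^2)\,\gamma(z)\sum_{j<k}|z|^{2j}\Big)^{1/2}.
\end{equation}
For the minimizer $z$ on the unit circle, this says $\frac{1-p}{1+p}\le k\gamma$. Hence $\norm{M^k}\ge p\ge\frac{1-k\gamma}{1+k\gamma}$. In particular, $\norm{M^k}\le1/2$ requires $k\gamma\ge1/3$.

\emph{Part (iii).} The set that defines $\rho_\eps$ is a compact subset of the open unit disk, and it contains the eigenvalues of $M$. It also contains a neighborhood of zero, because $Ma_1=0$ and $\gamma(z)$ is continuous. So $0<\rho_\eps<1$ and $\rho(M)\le\rho_\eps$.

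At a point of this set with $|z|=\rho_\eps$, inequality \eqref{eq:lower} gives $\rho_\eps^k\le\norm{M^k}+\eps$. Taking $k=T(\eps)$ proves the lower bound in \eqref{eq:all-eps}. If $\rho_\eps<|z|<1$, then $\gamma(z)>\eps^2(1-|z|^2)$, so \eqref{eq:balance} gives $\norm{\Theta(z)}^2\le1+\eps^{-2}\le2\eps^{-2}$. Letting $q\downarrow\rho_\eps$ in Lemma~\ref{lem:hankel}, we get $\norm{M^k}\le\sqrt2\,\eps^{-1}\rho_\eps^{k+1}$. This is at most $\eps$ once $k+1$ reaches the right-hand side of \eqref{eq:all-eps}, which proves the upper bound.
\end{proof}

\begin{remark}[Blocks]
A projection onto a subspace $V\subseteq\C^n$ is a sequence of Kaczmarz steps along an orthonormal basis of $V^\perp$. Parts (ii) and (iii) of Theorem~\ref{thm:main} therefore hold for cyclic projections onto proper subspaces $V_1,\dots,V_m$ of $\C^n$, and hence for block Kaczmarz. In \eqref{eq:gamma}, the steps now lie in $V_j^\perp$ and the sum becomes $\sum_j\operatorname{dist}(y_j,V_j)^2$.
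\end{remark}

\begin{remark}[Inconsistent systems]
Let $b=Ax^\star+\eta$ with $x^\star\in x_0+\cX$ and arbitrary $\eta$. The errors within each cycle form a path with $e=\eta$. By \eqref{eq:system}, $x_k-x_\infty=M^k(x_0-x_\infty)$, where $x_\infty=x^\star+(I-M)^{-1}B\eta$ is the limit identified by Tanabe \cite{tanabe}. Theorem~\ref{thm:main} describes the convergence to this limit. The errors in the limit cycle form a polygon with multiplier $1$, so
\[
    \max_{\eta\ne0}\frac{\norm{x_\infty-x^\star}^2}{\norm{\eta}^2}=\frac1{\gamma(1)}\le\frac1\gamma\le3T .
\]
\end{remark}

\subsection{More Interpretable Bounds for Independent Rows}\label{sec:interp}

Except in the first part of Corollary~\ref{cor:relax}, this subsection assumes that $G$ is invertible. Define
\[
    S=G^{-1/2}KG^{-1/2},\qquad\xi=\norm{S}.
\]
The matrix $G_\phi$ is singular exactly when $-\cot\phi$ is an eigenvalue of $S$. These phases supply good test vectors for \eqref{eq:rayleigh}.

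\begin{lemma}\label{lem:xi}
If the rows are linearly independent, then
\[
    \max\Big\{\frac1{\lambda_m},\ \lambda_m(1+\xi^2)\Big\}\le\frac1\gamma
    \le\max_{\norm{s}=1}\frac{1+\innp{s,Gs}^2+\innp{s,Ks}^2}{\innp{s,Gs}}
    \le\frac1{\lambda_m}+\lambda_1(1+\xi^2).
\]
\end{lemma}

\begin{proof}
We already know that $\gamma\le\lambda_m$. Choose $s\ne0$ with $Ks=\pm\xi Gs$, and choose $\phi\in(0,\pi)$ with $\cot\phi=\mp\xi$. Then $G_\phi s=0$ and $\sin^2\phi=1/(1+\xi^2)$, so \eqref{eq:rayleigh} gives $1/\gamma\ge\lambda_m(1+\xi^2)$.

For the upper bounds, let $\norm{s}=1$, $g=\innp{s,Gs}$, and $h=\innp{s,Ks}$. The numerator in \eqref{eq:rayleigh} is at least $(g\cos\phi+h\sin\phi)^2+\sin^2\phi$. This is a quadratic form in $(\cos\phi,\sin\phi)$ with determinant $g^2$ and trace $1+g^2+h^2$, so it is at least $g^2/(1+g^2+h^2)$. The last inequality of the lemma follows from $|h|\le\xi g$ and $\lambda_m\le g\le\lambda_1$.
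\end{proof}

We next bound $\xi$ from below without knowing the ordering. The reason this is possible is that $K+\ii G$ is triangular, with a diagonal that does not depend on the ordering.

\begin{lemma}\label{lem:phase}
Let $\mu$ and $d$ be as in Theorem~\ref{thm:every}. Suppose that $t\ge0$ and that at most $J$ eigenvalues of $S$ are smaller than $-t$. Then, for every $\kappa>\mu t$,
\begin{equation}\label{eq:phase}
    m\arccot\frac{\kappa}{1-\mu}\le\pi J+\sum_{j:\,\lambda_j>\mu}\arccot\frac{\kappa-t\lambda_j}{\lambda_j-\mu}.
\end{equation}
If, in addition, $J+2d\le m/4$, then
\begin{equation}\label{eq:t}
    \mu\sqrt{1+t^2}\ge\frac{(1-\mu)\,m}{16\,(J+2d)} .
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\mu<\lambda_m$, so that $H=G-\mu I$ is positive definite. For real $\kappa$, let $\theta_1(\kappa)\ge\dots\ge\theta_m(\kappa)$ be the eigenvalues of $H^{-1/2}(\kappa I+K)H^{-1/2}$. The matrix
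\[
    \kappa I+K+\ii H=\big(\kappa+\ii(1-\mu)\big)I+2\ii N
\]
is triangular. Taking determinants gives $\det(H)\prod_j(\theta_j(\kappa)+\ii)=(\kappa+\ii(1-\mu))^m$. Comparing arguments, we find that
\begin{equation}\label{eq:phase-identity}
    \sum_{j=1}^m\arccot\theta_j(\kappa)=m\arccot\frac{\kappa}{1-\mu}
\end{equation}
modulo $2\pi$. Both sides are continuous in $\kappa$ and tend to zero as $\kappa\to+\infty$, so \eqref{eq:phase-identity} holds exactly.

By the assumption on $S$, there is a positive semidefinite matrix $E$ of rank at most $J$ with $K\succeq-tG-E$. Let $\eta_1\ge\dots\ge\eta_m$ be the eigenvalues of $H^{-1/2}(\kappa I-tG)H^{-1/2}$. They are the numbers $(\kappa-t\lambda_j)/(\lambda_j-\mu)$ in some order. Weyl's inequality gives $\theta_j(\kappa)\ge\eta_{j+J}$ for $j\le m-J$. Each remaining term on the left of \eqref{eq:phase-identity} is at most $\pi$, and \eqref{eq:phase} follows. For $\mu=\lambda_m$, apply this result to $\mu'<\mu$ and let $\mu'\uparrow\mu$. The terms with $\lambda_j=\mu$ tend to zero, because $\kappa-t\mu>0$.

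To prove \eqref{eq:t}, put $\chi=\sqrt{1+t^2}$, $\kappa=4\mu\chi$, and $w_j=1-\mu/\lambda_j$. Then $\sum_jw_j=d$ and, when $w_j>0$,
\[
    \frac{\kappa-t\lambda_j}{\lambda_j-\mu}=\frac{4\chi(1-w_j)-t}{w_j}.
\]
If $w_j\le1/2$, the numerator is at least $2\chi-t\ge1$, so the corresponding term in \eqref{eq:phase} is at most $w_j$. If $w_j>1/2$, the term is at most $\pi\le2\pi w_j$. Therefore
\[
    \arctan\frac{1-\mu}{4\mu\chi}\le\frac{\pi(J+2d)}m\le\frac\pi4 .
\]
Since $\tan x\le4x/\pi$ on $[0,\pi/4]$, we obtain \eqref{eq:t}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Fix an ordering. By \eqref{eq:half} and Lemma~\ref{lem:xi}, $T\ge\mu(1+\xi^2)/3$.

(i) If $Q\ge8$, then $2d\le m/4$. Lemma~\ref{lem:phase} with $J=0$ and $t=\xi$ gives
\begin{equation}\label{eq:xi-lower}
    \mu\sqrt{1+\xi^2}\ge Q/32 ,
\end{equation}
and the claim follows.

(ii) Again take $J=0$ and $t=\xi$. The sum in \eqref{eq:phase} has at most $n_0$ terms, each at most $\pi$. Letting $\kappa\downarrow\mu\xi$ gives $\mu\xi\ge(1-\mu)\cot(\pi n_0/m)\ge0$.

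(iii) Let $J=\lfloor d\rfloor$. Let $t$ be the larger of zero and the $(J+1)$st largest eigenvalue of $-S$. Since $J+2d\le3d\le m/4$, inequality \eqref{eq:t} gives $\mu\sqrt{1+t^2}\ge Q/48\ge4$. In particular $t>0$, so $-S$ has at least $J+1$ eigenvalues that are at least $t$. Moreover,
\[
    t-\frac1\mu\ge\sqrt{1+t^2}-\frac2\mu\ge\frac{Q}{96\mu}.
\]

The map $A^*G^{-1/2}$ is unitary from $\C^m$ onto $\cX$, and it identifies $I-M$ with $G^{1/2}L^{-1}G^{1/2}$. By \eqref{eq:2L}, it identifies $(I+M)(I-M)^{-1}=2(I-M)^{-1}-I$ with $W=G^{-1}-\ii S$. In a Schur basis, write $W=\diag(\nu_j)+Z$ with $Z$ strictly upper triangular. Let $\Re Z=(Z+Z^*)/2$ and $\Im Z=(Z-Z^*)/(2\ii)$. In this basis,
\[
    G^{-1}=\diag(\Re\nu_j)+\Re Z,\qquad-S=\diag(\Im\nu_j)+\Im Z .
\]
Hence $0<\Re\nu_j\le1/\mu$. Since $\Re Z$ is the off-diagonal part of $G^{-1}-\mu^{-1}I$,
\[
    \norm{\Im Z}_F^2=\norm{\Re Z}_F^2\le\norm{G^{-1}-\mu^{-1}I}_F^2=\frac1{\mu^2}\sum_j\Big(1-\frac\mu{\lambda_j}\Big)^2\le\frac d{\mu^2}<\frac{J+1}{\mu^2}.
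\]
The Hoffman--Wielandt inequality \cite{hw} states that the sorted eigenvalue lists of two Hermitian matrices are at Euclidean distance at most the Frobenius norm of the difference of the matrices. Applied to $-S$ and $\diag(\Im\nu_j)$, it shows that some $\nu=\nu_j$ has $\Im\nu\ge t-1/\mu\ge Q/(96\mu)$. The number $(\nu-1)/(\nu+1)$ is an eigenvalue of $M$, so
\[
    1-\rho(M)^2\le\frac{4\Re\nu}{|\nu+1|^2}\le\frac4\mu\Big(\frac{96\mu}Q\Big)^2=\mu\Big(\frac{192}Q\Big)^2 .\qedhere
\]
\end{proof}

The same method shows how much a relaxation parameter can help.

\begin{corollary}[Relaxation]\label{cor:relax}
Multiply every step in \eqref{eq:update} by a fixed $\omega\in(0,2)$, and let $\beta=2/\omega-1$. For a system of any rank, the number $T_\omega$ of cycles that halves the error satisfies $1/(3\gamma_\omega)\le T_\omega\le2/\gamma_\omega$, where
\[
    \gamma_\omega=\inf_{0\le\phi<\pi}\ \min_{Gs\ne0}\ \frac{\norm{G_\phi s}^2+\beta^2\sin^2\phi\,\norm{s}^2}{\beta\,\innp{s,Gs}} .
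\]
Under the assumptions of Theorem~\ref{thm:every}(i), $T_\omega\ge Q/(96\mu)$ for every ordering and every $\omega\in(0,2)$.
\end{corollary}

\begin{proof}
Let $L_\omega=\omega^{-1}I+N$, so that $2L_\omega=\beta I+G-\ii K$. For a path, now define $e=\beta^{-1/2}(Ay_0-L_\omega s)$ and $f=e+\beta^{1/2}s$. Then $\beta^{1/2}e_j=\innp{a_j,y_{j-1}}-s_j/\omega$, so relaxed cycles are the paths with $e=0$. Also,
\[
    |f_j|^2-|e_j|^2=2\Re\big(\bar s_j\innp{a_j,y_{j-1}}\big)-|s_j|^2=\norm{y_{j-1}}^2-\norm{y_j}^2 .
\]
So $(y_0,e)\mapsto(y_m,f)$ is again unitary. The new $B=\beta^{1/2}A^*L_\omega^{-1}$ maps onto $\cX$, and the new $C=\beta^{1/2}L_\omega^{-1}A$ is injective on $\cX$. The proof of Theorem~\ref{thm:main}(ii) used only these facts, with $\gamma(z)$ defined as the minimum of $\norm{e}^2$. Identity \eqref{eq:pencil} becomes $(1-z)\beta^{1/2}e=\ee^{\ii\phi}(G_\phi+\ii\beta\sin\phi\,I)s$, and constant paths give the value $\lambda_r/\beta$. This proves the formula for $\gamma_\omega$.

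For independent rows, the phase $\phi=0$ gives $\gamma_\omega\le\lambda_m/\beta$. The test vector from Lemma~\ref{lem:xi} gives $\gamma_\omega\le\beta/(\lambda_m(1+\xi^2))$. Multiplying these bounds gives $\gamma_\omega\le(1+\xi^2)^{-1/2}$, and \eqref{eq:xi-lower} completes the proof.
\end{proof}

\subsection{Discussion of Tightness}\label{sec:tight}

\paragraph{Comparison with one-cycle bounds.} The case $k=1$ of \eqref{eq:powers} and the bound on $\rho(M)$ give
\begin{equation}\label{eq:sandwich}
    \frac{1-\norm{M}}{1+\norm{M}}\le\gamma\le\frac{1-\rho(M)}{1+\rho(M)} .
\end{equation}
So \eqref{eq:half} recovers, up to an absolute constant, every bound on $T$ derived from $\norm{M}$. It can be much better. Let $a_j=(\cos t_j,\sin t_j)$ with $t_j=\frac{\pi(j-1)}{2(m-1)}$. Then $\norm{M}=\cos^{m-1}\frac{\pi}{2(m-1)}=1-\Theta(1/m)$, so a one-cycle argument can only give $T=O(m)$. But $a_1$ and $a_m$ form an orthonormal basis of the plane, so $M^2=0$. Then \eqref{eq:powers} gives $\gamma\ge1/2$, and the upper bound in \eqref{eq:half} is at most $4$.

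On the other hand, \eqref{eq:yd} is tight on every well-conditioned system with independent rows. If $\lambda_1/\lambda_m=O(1)$, then $\lambda_1$ and $\lambda_m$ are both $\Theta(1)$, since $\tr G=m$. Lemma~\ref{lem:xi} and \eqref{eq:2L} then give $T=\Theta(1+\norm{N}^2)$.

\paragraph{The constants in Theorem~\ref{thm:main}.} Let $a_j=(\cos(\pi j/m),\sin(\pi j/m))$, as in \cite{oz17}. Here $\norm{M^k}=\cos^{mk-1}(\pi/m)$, so \eqref{eq:sandwich} gives $\gamma\sim\pi^2/(4m)$ as $m\to\infty$. Thus $\rho(M)=\ee^{-(2+o(1))\gamma}$, and the number $2$ in the exponent of \eqref{eq:powers} cannot be increased. Also $\gamma T\to(\ln2)/2<0.347$, so the constant $1/3$ in \eqref{eq:half} is nearly optimal. In the previous example, $\gamma T\ge1$ for large $m$.

\paragraph{The order of Theorem~\ref{thm:every}.} Let $m=n_0p$. Let $G-\mu I$ be block diagonal with $n_0$ blocks of size $p$, all of whose entries equal $1-\mu$. Then $d\le n_0$ and $\norm{N}\le(1-\mu)p\le Q$. For $Q\ge8$, bound \eqref{eq:yd} gives $T=O(Q^2/\mu)$. So the dependence on $Q$ and $\mu$ cannot be improved.

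\paragraph{Complex phases are needed for real systems.} For independent rows, the only polygons with multiplier $1$ are constant, so $\gamma(1)=\lambda_m$. The phase $\phi=\pi/2$ in \eqref{eq:pencil} gives $\gamma(-1)\ge1/\lambda_1\ge1/m$. Now take $n_0=1$ and $\mu=1/2$ in the last example. Theorem~\ref{thm:every}(ii) and \eqref{eq:half} give $\gamma=O(1/m^2)$, so for large $m$ neither real multiplier detects the true rate.

\subsection{When is the Cyclic Method Slower or Faster than the Randomized One?}\label{sec:rk}

Suppose that $\lambda_r\le1$, which always holds for independent rows. Then \eqref{eq:rk} and \eqref{eq:half} give
\[
    T/\TRK=\Theta(\lambda_r/\gamma)
\]
with absolute constants. The cyclic method therefore matches the randomized one, up to a constant factor, exactly when the phase $\phi=0$ is optimal in \eqref{eq:rayleigh} up to a constant factor.

If $1/\gamma<2/\lambda_r-1$, the cyclic method has a strictly better worst-case asymptotic rate, because
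\[
    \rho(M)\le\frac{1-\gamma}{1+\gamma}<1-\lambda_r\le(1-\lambda_r/m)^m .
\]
This can happen even when the rows are strongly correlated. Let $A$ be real with $m\ge2$ independent rows, and let $v$ be a real unit eigenvector of $G$ for $\lambda_m$. Then $\innp{v,Kv}=0$. If a unit vector $s$ has component $s'$ orthogonal to $v$, then $|\innp{s,Ks}|\le2\norm{K}\norm{s'}\le4\norm{N}\norm{s'}$ and $\innp{s,Gs}\ge\lambda_{m-1}\norm{s'}^2$. By Lemma~\ref{lem:xi}, the cyclic method is faster in this sense whenever
\[
    1+\lambda_1+16\norm{N}^2/\lambda_{m-1}<1/\lambda_m .
\]
So a sufficiently isolated small singular value favors the cyclic method. Theorem~\ref{thm:every} shows that a large cluster of small singular values has the opposite effect, and regularization creates such a cluster.

Let $X$ have $m$ unit rows, and consider the problem $\min_w\norm{Xw-b}^2+\alpha\norm{w}^2$. The regularized Kaczmarz method \cite{hlh} solves it by running on the consistent system
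\begin{equation}\label{eq:ridge}
    Xw+\sqrt\alpha\,v=b
\end{equation}
from $(w,v)=0$. With $(w,v)=(X^*u,\sqrt\alpha\,u)$, this is cyclic coordinate descent on the dual system $(XX^*+\alpha I)u=b$. The Euclidean error of the pair $(w,v)$ is the error of $u$ in the energy norm, and this is the error that $T$ and $\TRK$ measure. As $b$ varies, the initial error ranges over the whole row space. Any kernel matrix with unit diagonal can play the role of $XX^*$.

\begin{corollary}[Regularized problems]\label{cor:ridge}
Let $X$ have unit rows, let $0<\alpha\le1$, and let $d_\alpha=\tr\big(XX^*(XX^*+\alpha I)^{-1}\big)$. For the system \eqref{eq:ridge} and every ordering of its rows,
\[
    \frac T{\TRK}\ge\frac16\Big(\frac m{64\,d_\alpha}\Big)^2\quad\text{if }d_\alpha\le\frac m{16},
    \qquad\qquad
    \frac T{\TRK}\ge\frac{\cot^2(\pi n_0/m)}{6(1+\alpha)^2}\quad\text{if }\operatorname{rank}X\le n_0\le\frac m2 .
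\]
\end{corollary}

\begin{proof}
After normalization, $G=(XX^*+\alpha I)/(1+\alpha)$. Take $\mu=\alpha/(1+\alpha)\le1/2$. Then $d=d_\alpha$, $Q\ge m/(2d_\alpha)$, and $G-\mu I$ has the same rank as $X$. By \eqref{eq:rk}, $\TRK\le\lceil(\ln4)/\mu\rceil\le2/\mu$. The two bounds follow from parts (i) and (ii) of Theorem~\ref{thm:every}.
\end{proof}

For example, consider the Gaussian kernel $\exp(-\norm{t-t'}^2/2)$ on any $m$ points of the unit ball in $\R^\ell$. Truncate the Taylor series of its factor $\exp\innp{t,t'}$ at degree $q$. This splits the kernel matrix into a part of rank at most $\binom{q+\ell}{\ell}$ and a positive semidefinite part of trace at most $m/(q+1)!$. Hence
\[
    d_\alpha\le\binom{q+\ell}{\ell}+\frac m{\alpha\,(q+1)!}.
\]
For fixed $\ell$ and $\alpha\le1$, this gives $d_\alpha=O(\log^\ell m)$. Thus $T/\TRK=\Omega(m^2/\log^{2\ell}m)$ for every choice of points and every ordering. Since $\norm{N}\le m$, the bounds \eqref{eq:yd} and \eqref{eq:rk} show that this ratio is also $O(m^2)$.

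\section{Conclusion}

One variational quantity determines, within a factor of six, the number of cycles that the classical Kaczmarz method needs to halve the error on a given system. For regularized problems of small effective dimension, it shows that every fixed ordering is much slower than random sampling.

Our bounds concern the distance to the solution from the worst starting point. They do not characterize the residual, or the error of the variable $w$ alone in \eqref{eq:ridge}. It also remains open whether a similar description by polygons holds for cyclic projections onto convex sets.

\end{document}
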